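# Faster Trotterization of Coulomb Dynamics with Randomized Midpoints: Uniform and Optimal Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Product formulas are a basic tool for simulating molecules, but the Coulomb singularity defeats their usual analysis. For general initial states in the domain of the Hamiltonian, the best error bound we know of after $n$ steps is $O(n^{-1/4})$, and no better bound is known for higher-order formulas. We show that the randomized midpoint integrator, which Gupta, Cai and Chen used to speed up diffusion sampling, overcomes this barrier. Our formula is Strang splitting on a randomly shifted grid, with the potential applied at a random time in each step. It has root-mean-square error $O(n^{-3/4})$ and trace-norm error $O(n^{-3/2})$, with constants polynomial in the number of particles and the evolution time. No product formula improves either exponent uniformly in the coupling strength.

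The same formula converges in diamond norm at rate $O(1/n)$, with no energy constraint. This requires randomness: already for hydrogen, every deterministic product formula is at the maximal diamond distance from the true evolution.

## 1 Introduction

The dynamics of $N$ electrons in a molecule is generated by $H=K+V$, where $K$ is the kinetic energy and $V$ is a sum of Coulomb potentials. The operator $K$ is diagonal in momentum and $V$ is diagonal in position. Classical and quantum algorithms therefore often approximate $e^{-iTH}$ by a *product formula*, which alternates exponentials of $K$ and $V$. For smooth bounded potentials and regular states, the Trotter and Strang formulas have errors $O(n^{-1})$ and $O(n^{-2})$ after $n$ steps [JL00].

The guarantees for Coulomb potentials are far weaker. Burgarth et al. [BFH+24] proved an $O(n^{-1/4})$ bound for the hydrogen ground state, and gave numerical evidence that raising the order does not help. Fang, Wu and Soffer [FWS25] obtained the same rate for $N$ particles and all initial states in the Sobolev space $H^2$. Accuracy $\varepsilon$ then costs order $\varepsilon^{-4}$ steps. Can any product formula in $K$ and $V$ do better on general states, and what is the best possible rate?

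We approach this question with an idea from sampling. Building on Shen and Lee [SL19], Gupta, Cai and Chen [GCC24] discretize a semilinear ODE by solving its linear part exactly and evaluating the remaining drift at a random time in each step. The leading local error then has mean zero, so local errors add in squares. The Schrödinger equation has the same form, and Algorithm 1 is the unitary version of their step.

Our first result needs no assumption on the state.

**Theorem 1.1 (Informal, see Theorem A.3).** *For every Coulomb Hamiltonian, the channel implemented by Algorithm 1 is within $O(1/n)$ of the true evolution in diamond norm.*

Next, we consider the class of states used in prior work.

**Theorem 1.2 (Informal, see Theorem B.3).** *For every initial state in $H^2$, the output of Algorithm 1 has root-mean-square error $O(n^{-3/4})$. Its density matrix has trace-norm error $O(n^{-3/2})$.*

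By Markov's inequality, for any given state in $H^2$, most draws of the schedule give an ordinary product formula with error $O(n^{-3/4})$. The trace-norm bound governs measurement statistics when a new schedule is drawn for each run.

The table gives the resulting step counts for $T\ge1$ and total interaction strength $O(N^2)$, omitting the dependence on the $H^2$ norm.

| Result | States | Error measure | Steps |
|---|---|---|---|
| [FWS25] | $H^2$ | vector or trace norm | $N^{18}T^5\varepsilon^{-4}$ |
| Theorem 1.1 | all | diamond norm | $N^8T^2\varepsilon^{-1}$ |
| Theorem 1.2 | $H^2$ | root-mean-square | $N^{28/3}T^{7/3}\varepsilon^{-4/3}$ |
| Theorem 1.2 | $H^2$ | trace norm | $N^{28/3}T^{7/3}\varepsilon^{-2/3}$ |

Finally, we prove lower bounds for product formulas with arbitrary real coefficients.

**Theorem 1.3 (Informal, see Theorems C.1 and C.2).** *Let $H=-\Delta-Z/|x|$. Every deterministic product formula has diamond-norm error $2$. No product formula, deterministic or randomized, improves either exponent of Theorem 1.2 in the limit $Z\to0$, even for a Gaussian initial state.*

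### 1.1 Related work

The closest results are the $n^{-1/4}$ bounds of [BFH+24, FWS25]. Becker, Galke, Salzmann and van Luijk [BGSL24] obtained every exponent below $1/4$ for molecular Hamiltonians. Fang and Wu [FW26] obtained $1/4$ for the second-order formula. Better rates are known for special states, such as those of high angular momentum [BFH+24, FW26]. Algorithms that are not product formulas, such as [LW18], work with a bounded cutoff of $V$, and our lower bounds do not apply to them.

Sampling the time at which a Hamiltonian is evaluated is an established technique [PQSV11, BCS+20]. On a fixed grid, our step is the interaction-picture version of continuous qDRIFT studied by Rajput, Roggero and Wiebe [RRW22]. Those analyses depend on $\|V\|$, which is infinite here. Randomized exponential integrators have also been used for modulated nonlinear Schrödinger equations [HKS20]. Our contributions are the analysis for singular potentials, the use of a shifted grid to reach the exponent $3/2$, and the lower bounds.

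Our main analytic tool is Kato's smoothing estimate [Kat66, KY89, Sim92]. The use of smoothing one particle pair at a time goes back to [IO72]. Dispersive estimates for deterministic splittings typically need a frequency filter [Ign11], which random times let us avoid. That mixing unitaries can square an error is due to Campbell and Hastings [Cam17, Has17]; see also [CHKT21]. A similar gap between pathwise and distributional error occurs for midpoint samplers [SN25].

## 2 Preliminaries

### 2.1 Coulomb dynamics

We work in $L^2(\mathbb R^{3N})$, with inner product antilinear in the first argument. Let
$$K=-\Delta,\qquad V=\sum_a\frac{q_a}{|r_a|},\qquad H=K+V.$$
The sum is finite and the $q_a$ are real. Each $r_a$ is either $x_i-x_j$ with $i\ne j$, or $x_i-R$ for a fixed $R\in\mathbb R^3$. The operator $H$ is self-adjoint on $H^2$ [Kat51].

We fix $\lambda>0$ with $\lambda\ge\sum_a|q_a|$, a time $T>0$, and an integer $n\ge1$. Set
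$$h=T/n,\qquad \Theta=1+4\lambda^2T,\qquad \kappa=\lambda\sqrt\Theta,\qquad c=\Theta/T.$$
Constants hidden by $\lesssim$ are absolute. We write $\psi(t)=e^{-itH}\psi$, and $\|F\|_J=(\int_J\|F(t)\|^2dt)^{1/2}$ for a set of times $J$. For $f\in H^2$, let
$$\|f\|_*=\|(1+K/c)f\|,\qquad [f]=\|K^{1/2}f\|^{1/2}\|Kf\|^{1/2}.$$

### 2.2 Discretization schemes

A *product formula with $n$ kicks* is an operator
$$S=e^{-ia_nK}e^{-ib_nV}\cdots e^{-ia_1K}e^{-ib_1V}e^{-ia_0K},\qquad \sum_j a_j=\sum_j b_j=T,\tag{1}$$
with real coefficients. If the coefficients are random, the formula implements the channel $\varrho\mapsto\mathbb E\,S\varrho S^*$. Its diamond-norm error is the supremum of its trace-norm error over all inputs, including those entangled with an ancilla. This is at most $2$.

The integral form of the Schrödinger equation is
$$\psi(h)=e^{-ihK}\psi-i\int_0^he^{-i(h-\tau)K}V\psi(\tau)\,d\tau.$$
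Following [GCC24], we estimate the integral by $h$ times the integrand at $\tau=\alpha h$, with $\alpha$ uniform in $[0,1]$. Predicting $\psi(\alpha h)$ by the free flow gives
$$\psi(h)\approx e^{-i(1-\alpha)hK}(1-ihV)e^{-i\alpha hK}\psi.$$
We make this unitary by replacing $1-ihV$ with $e^{-ihV}$. Fixing $\alpha=1/2$ would give Strang splitting.

## 3 Technical overview

### 3.1 The algorithm

> **Algorithm 1: RandomizedMidpointSplitting**
>
> **Input:** a state $\psi$, a time $T$, and an integer $n$.
>
> 1. Draw $u$ uniformly from $(0,h)$. Set $t_0=0$, $t_{n+1}=T$, and $t_j=u+(j-1)h$ for $1\le j\le n$.
> 2. For $j=0,\dots,n$, let $h_j=t_{j+1}-t_j$, draw an independent uniform $\alpha_j\in[0,1]$, and apply
> $$S_j=e^{-i(1-\alpha_j)h_jK}\,e^{-ih_jV}\,e^{-i\alpha_jh_jK}.$$
> 3. Return $S\psi$, where $S=S_n\cdots S_0$.

This is a product formula with $n+1$ kicks and nonnegative coefficients. We write $I_j=[t_j,t_{j+1})$.

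### 3.2 Bias and variance

The bound of [FWS25] adds $n$ local errors of size $h^{5/4}$. If they added in squares, as in [GCC24], the total would be $\sqrt n\,h^{5/4}\asymp n^{-3/4}$. This suggests the rate but does not prove it. The recursion in [GCC24] needs a Lipschitz drift, whereas $V$ is unbounded and $e^{-ihV}$ does not even preserve $H^1$.

Unitarity gives one simplification. The mean squared error is at most twice the bias $\|\mathbb E\,S\psi-\psi(T)\|$, and the trace-norm error is at most four times the bias (Lemma D.3). So we only need to bound the bias.

### 3.3 Smoothing in place of Lipschitz continuity

A freely moving particle cannot stay near the singularity for long. Kato's estimate makes this quantitative:
$$\|Ve^{-itK}f\|_{\mathbb R}\le C_0\lambda\|f\|\qquad\text{for all }f\in L^2,\tag{2}$$
where $C_0$ is an absolute constant. It says nothing about any prescribed time, but it does control a random time.

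Because the midpoint is unbiased, the bias of one step contains two factors of $V$ (Lemma A.2). We put one on the numerical solution and one on a test solution, and apply smoothing to each. This proves Theorem 1.1.

### 3.4 Shifting the grid

Averaging over $u$ removes the periodic dependence of the bias on time. Up to $O(h^{3/2})$, what remains is the first-order effect of the time-independent operator $hV\,m(hK)\,V$, where $|m(x)|\le\min(x,1)$. The multiplier suppresses low frequencies, and each factor of $V$ then gains $h^{1/4}$ on sufficiently regular vectors (Lemma B.1).

The test vector, however, is only in $L^2$. Since the operator is time-independent, we can integrate by parts in time and use the regularity of $\psi$ instead (Lemma B.2). This proves Theorem 1.2.

### 3.5 Lower bounds

To first order in the coupling, a product formula is a quadrature rule for $t\mapsto e^{itK}Ve^{-itK}\psi$. For a Gaussian state, an expansion in the oscillator basis turns this into quadrature for the Sobolev space $H^{3/4}$ on the circle, where $n$ nodes leave error $\Omega(n^{-3/4})$. For the diamond norm, we use a wave packet that focuses on the nucleus exactly when a kick is applied.

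## 4 Discussion and Future Work

Randomized midpoints raise the guaranteed exponent for Coulomb dynamics from $1/4$ to $3/4$ for vectors, and to $3/2$ for density matrices. Our matching lower bound concerns weak coupling. We do not prove a lower bound on these rates at a fixed charge, and we do not determine the true rate of the equally spaced Trotter formula.

Like [FWS25], we count exponentials in the continuum and do not analyze spatial discretization. Our proofs use dispersion on $\mathbb R^{3N}$, so periodic systems would need a further argument. We have not optimized the powers of $N$ and $T$.

## References

- [BCS+20] D. Berry, A. Childs, Y. Su, X. Wang, N. Wiebe. Time-dependent Hamiltonian simulation with $L^1$-norm scaling. *Quantum*, 2020.
- [BFH+24] D. Burgarth, P. Facchi, A. Hahn, M. Johnsson, K. Yuasa. Strong error bounds for Trotter and Strang-splittings and their implications for quantum chemistry. *Phys. Rev. Research*, 2024.
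- [BGSL24] S. Becker, N. Galke, R. Salzmann, L. van Luijk. Convergence rates for the Trotter splitting for unbounded operators. Preprint, 2024.
- [Cam17] E. Campbell. Shorter gate sequences for quantum computing by mixing unitaries. *Phys. Rev. A*, 2017.
- [CHKT21] C.-F. Chen, H.-Y. Huang, R. Kueng, J. Tropp. Concentration for random product formulas. *PRX Quantum*, 2021.
- [FW26] D. Fang, X. Wu. Trotterization with many-body Coulomb interactions: convergence for general initial conditions and state-dependent improvements. Preprint, 2026.
- [FWS25] D. Fang, X. Wu, A. Soffer. On the Trotter error in many-body quantum dynamics with Coulomb potentials. Preprint, 2025.
- [GCC24] S. Gupta, L. Cai, S. Chen. Faster diffusion sampling with randomized midpoints: sequential and parallel. arXiv, 2024.
- [Has17] M. Hastings. Turning gate synthesis errors into incoherent errors. *Quantum Inf. Comput.*, 2017.
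- [HKS20] M. Hofmanová, M. Knöller, K. Schratz. Randomized exponential integrators for modulated nonlinear Schrödinger equations. *IMA J. Numer. Anal.*, 2020.
- [Ign11] L. Ignat. A splitting method for the nonlinear Schrödinger equation. *J. Differential Equations*, 2011.
- [IO72] R. Iorio, M. O'Carroll. Asymptotic completeness for multi-particle Schroedinger Hamiltonians with weak potentials. *Comm. Math. Phys.*, 1972.
- [JL00] T. Jahnke, C. Lubich. Error bounds for exponential operator splittings. *BIT*, 2000.
- [Kat51] T. Kato. Fundamental properties of Hamiltonian operators of Schrödinger type. *Trans. AMS*, 1951.
- [Kat66] T. Kato. Wave operators and similarity for some non-selfadjoint operators. *Math. Ann.*, 1966.
- [KY89] T. Kato, K. Yajima. Some examples of smooth operators and the associated smoothing effect. *Rev. Math. Phys.*, 1989.
- [LW18] G. H. Low, N. Wiebe. Hamiltonian simulation in the interaction picture. Preprint, 2018.
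- [Nov88] E. Novak. *Deterministic and Stochastic Error Bounds in Numerical Analysis*. Springer, 1988.
- [PQSV11] D. Poulin, A. Qarry, R. Somma, F. Verstraete. Quantum simulation of time-dependent Hamiltonians and the convenient illusion of Hilbert space. *Phys. Rev. Lett.*, 2011.
- [RRW22] A. Rajput, A. Roggero, N. Wiebe. Hybridized methods for quantum simulation in the interaction picture. *Quantum*, 2022.
- [Sim92] B. Simon. Best constants in some operator smoothness estimates. *J. Funct. Anal.*, 1992.
- [SL19] R. Shen, Y. T. Lee. The randomized midpoint method for log-concave sampling. *NeurIPS*, 2019.
- [SN25] R. Srinivasan, D. Nagaraj. Poisson midpoint method for log concave sampling: beyond the strong error lower bounds. arXiv:2506.07614, 2025.

---

**Roadmap.** Appendices A, B and C prove Theorems 1.1, 1.2 and 1.3. Appendix D collects the standard inequalities we use, including (2).

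In Appendices A and B we assume $\lambda^2h\le1$, since otherwise Theorems A.3 and B.3 are trivial. By (2), the vector $e^{-itK}f$ lies in the domain of $V$ for almost every $t$. Since $V$ is closed, it can be moved inside the time integrals below. In particular, (2) and Minkowski's inequality give, for any interval $J$,
$$\Big\|V\int_{s\in J,\ s<t}e^{-i(t-s)K}F(s)\,ds\Big\|_J\le C_0\lambda\int_J\|F(s)\|\,ds.\tag{3}$$
The same holds with $s>t$ in place of $s<t$.

## A Convergence in diamond norm

In this appendix we condition on $u$. Let $\bar S_j=\mathbb E_{\alpha_j}S_j$, which is a contraction. Define $\bar\psi_0=\psi$ and $\bar\psi_{j+1}=\bar S_j\bar\psi_j$. By independence, $\bar\psi_{n+1}=\mathbb E[S\psi\mid u]$. For $\tau\in I_j$, put $\bar\psi(\tau)=e^{-i(\tau-t_j)K}\bar\psi_j$.

### A.1 Smoothing

**Lemma A.1.** *For $f\in H^2$, we have $\|Ve^{-itH}f\|_{[0,T]}\lesssim\kappa\|f\|$. For $\psi\in L^2$, we have $\|V\bar\psi\|_{[0,T]}\lesssim\kappa\|\psi\|$.*

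*Proof.* Partition $[0,T]$ into $O(\Theta)$ intervals of length at most $\ell=(2C_0\lambda)^{-2}$, and let $J$ be one of them.

The quantity $X=\|Ve^{-itH}f\|_J$ is finite by Lemma D.2. Write Duhamel's formula from the left endpoint of $J$. Unitarity, (2), (3) and Cauchy–Schwarz give
$$X\le C_0\lambda\big(\|f\|+\sqrt\ell\,X\big).$$
Hence $X\le2C_0\lambda\|f\|$. Summing $X^2$ over the intervals proves the first claim.

For the second claim, let $j_0,\dots,j_1$ be the indices $j\le n$ with $t_j\in J$, if there are any. Let $X=\|V\bar\psi\|_{[t_{j_0},t_{j_1+1})}$, which is finite by (2). Since $|e^{-ix}-1|\le|x|$, the jump $d_j=\bar\psi_{j+1}-e^{-ih_jK}\bar\psi_j$ satisfies
$$\|d_j\|\le\frac1{h_j}\int_{I_j}\|(e^{-ih_jV}-1)\bar\psi(\tau)\|\,d\tau\le\int_{I_j}\|V\bar\psi(\tau)\|\,d\tau.$$
On $[t_{j_0},t_{j_1+1})$ we have
$$\bar\psi(\tau)=e^{-i(\tau-t_{j_0})K}\bar\psi_{j_0}+\sum_{j_0\le j<j_1}\mathbf 1_{\tau\ge t_{j+1}}\,e^{-i(\tau-t_{j+1})K}d_j.$$
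Apply (2) to each term and use $t_{j_1}-t_{j_0}\le\ell$. This gives $X\le C_0\lambda(\|\psi\|+\sqrt\ell X)$, and we conclude as before. ∎

### A.2 Bias of one step

A *test solution* is $\phi(t)=e^{-itH}\phi(0)$ with $\phi(0)\in H^2$ and $\|\phi(0)\|=1$. For $\tau\in I_j$, let $\tilde\phi(\tau)=e^{i(t_{j+1}-\tau)K}\phi(t_{j+1})$. Duhamel's formula and (3) give
$$\phi(\tau)-\tilde\phi(\tau)=i\int_\tau^{t_{j+1}}e^{i(s-\tau)K}V\phi(s)\,ds,\qquad \|V(\phi-\tilde\phi)\|_{I_j}\lesssim\lambda\sqrt h\,\|V\phi\|_{I_j}.\tag{4}$$
In particular, $\|V\tilde\phi\|_{I_j}\lesssim\|V\phi\|_{I_j}$. Define
$$D_j(f)=\langle\phi(t_{j+1}),\bar S_jf\rangle-\langle\phi(t_j),f\rangle,\qquad \vartheta(x)=\frac{e^{-ix}-1+ix}{x},\quad\vartheta(0)=0.$$

**Lemma A.2.** *Let $f\in L^2$ and $f(\tau)=e^{-i(\tau-t_j)K}f$. Then*
$$D_j(f)=\int_{I_j}\int_{t_j}^s\langle V\phi(s),e^{-i(s-\tau)K}Vf(\tau)\rangle\,d\tau\,ds+\int_{I_j}\langle V\tilde\phi(\tau),\vartheta(h_jV)f(\tau)\rangle\,d\tau.\tag{5}$$
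*Consequently $|D_j(f)|\lesssim h\,\|V\phi\|_{I_j}\|Vf(\cdot)\|_{I_j}$.*

*Proof.* The number $z=\langle\tilde\phi(\tau),f(\tau)\rangle$ does not depend on $\tau$. Since $e^{-ix}=1-ix+x\vartheta(x)$,
$$\begin{aligned}\langle\phi(t_{j+1}),\bar S_jf\rangle&=\frac1{h_j}\int_{I_j}\langle\tilde\phi(\tau),e^{-ih_jV}f(\tau)\rangle\,d\tau\\&=z-i\int_{I_j}\langle\tilde\phi,Vf\rangle\,d\tau+\int_{I_j}\langle V\tilde\phi,\vartheta(h_jV)f\rangle\,d\tau.\end{aligned}$$
On the other hand, $\frac d{d\tau}\langle\phi(\tau),f(\tau)\rangle=i\langle V\phi(\tau),f(\tau)\rangle$, so
$$\langle\phi(t_j),f\rangle=z-i\int_{I_j}\langle\phi,Vf\rangle\,d\tau.$$
Subtracting and inserting (4) gives (5). The bound follows from Cauchy–Schwarz and $|\vartheta(x)|\le|x|/2$. ∎

### A.3 End-to-end analysis

**Theorem A.3 (Uniform convergence).** *For every $u$, every $\psi\in L^2$ and every $k\le n+1$,*
$$\|\bar\psi_k-\psi(t_k)\|\lesssim h\kappa^2\|\psi\|.\tag{6}$$
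*The diamond-norm error of Algorithm 1 is $O(\lambda^2T\Theta/n)$.*

*Proof.* For any test solution, telescoping gives
$$\langle\phi(t_k),\bar\psi_k-\psi(t_k)\rangle=\sum_{j<k}D_j(\bar\psi_j).\tag{7}$$
By Lemma A.2, Cauchy–Schwarz and Lemma A.1, the modulus of this sum is
$$\lesssim h\,\|V\phi\|_{[0,T]}\|V\bar\psi\|_{[0,T]}\lesssim h\kappa^2\|\psi\|.$$
The vectors $\phi(t_k)$ are dense in the unit sphere, which proves (6). Averaging over $u$ gives $\|\mathbb E\,S-e^{-iTH}\|\lesssim h\kappa^2$, and Lemma D.3 completes the proof. ∎

## B The optimal rate for states in $H^2$

Define
$$m(x)=\int_0^1(1-v)(e^{-ivx}-1)\,dv,\qquad \mu=\min(hK,1).$$
For $x\ge0$ we have $|m(x)|\le\min(x,1)$. Therefore
$$|\langle f,m(hK)g\rangle|\le\|\mu^{1/2}f\|\,\|\mu^{1/2}g\|.\tag{8}$$

### B.1 High frequencies created by the potential

**Lemma B.1.** *For $f\in H^2$ and $\chi\in H^{1/2}$,*
$$\|\mu^{1/2}Vf\|\lesssim\lambda h^{1/4}[f],\qquad \|\mu^{1/2}Ve^{-itK}\chi\|_{\mathbb R}\lesssim\lambda h^{1/4}\|K^{1/4}\chi\|.$$

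*Proof.* Let $P_\omega=\mathbf 1_{K>\omega}$, so that $\|\mu^{1/2}g\|^2=h\int_0^{1/h}\|P_\omega g\|^2d\omega$. By the triangle inequality, it suffices to treat one term $|y|^{-1}$, in the coordinates of Lemma D.1. We show that for all $\omega>0$,
$$\|P_\omega|y|^{-1}f\|\lesssim\omega^{-1/4}[f],\qquad\|P_\omega|y|^{-1}e^{-itK}\chi\|_{\mathbb R}\lesssim\omega^{-1/4}\|K^{1/4}\chi\|.\tag{9}$$
Squaring and integrating over $\omega$ then proves the lemma.

For the parts $P_\omega f$ and $P_\omega\chi$, (9) follows from Lemma D.1(i) and (ii), because
$$\|K^{1/2}P_\omega f\|\le\omega^{-1/4}[f],\qquad\|P_\omega\chi\|\le\omega^{-1/4}\|K^{1/4}\chi\|.$$
So we may assume $P_\omega f=P_\omega\chi=0$.

Let $\rho=\omega^{-1/2}$ and $W(y)=\min(|y|^{-1},\rho|y|^{-2})$, so that $\|W\|_{L^2(\mathbb R^3)}\lesssim\rho^{1/2}$. The function $w=1/\max(|y|,\rho)$ satisfies $0\le|y|^{-1}-w\le W$ and $\rho|\nabla w|\le W$. Since $\|P_\omega(wg)\|\le\rho\|\nabla(wg)\|$,
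$$\|P_\omega|y|^{-1}g\|\le2\|Wg\|+\rho\,\||y|^{-1}\nabla g\|.$$

For $g=f$, Lemma D.1(iii) and (i) bound the right side by $O(\rho^{1/2}[f]+\rho\|Kf\|)$. Here $\|Kf\|\le\omega^{1/4}[f]$, which gives the first part of (9).

For $g=e^{-itK}\chi$, Lemma D.1(iv) and (ii) bound its $L^2$ norm in time by $O(\rho^{1/2}\|K^{1/4}\chi\|+\rho\|K^{1/2}\chi\|)$. Here $\|K^{1/2}\chi\|\le\omega^{1/4}\|K^{1/4}\chi\|$, which gives the second part. ∎

### B.2 The time-independent part of the bias

**Lemma B.2.** *For $\psi\in H^2$ and every test solution $\phi$,*
$$\Big|\int_0^T\langle V\phi(s),m(hK)V\psi(s)\rangle\,ds\Big|\lesssim\lambda^2\Theta^2n^{-1/2}\|\psi\|_*.$$

*Proof.* We first consider free test solutions. Let $A=K+c$ and $B=H+c$. For $t\le T$, define
$$Q_t(\chi,f)=\int_0^t\langle Ve^{-isK}\chi,\ m(hK)Ve^{-isH}f\rangle\,ds.$$
By (2) and Lemma D.2, this form is bounded on $L^2\times H^2$. We claim that
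$$|Q_t(\chi,\psi)|\lesssim\lambda^2\sqrt{hT}\,\|\chi\|\,\|B\psi\|.\tag{10}$$

Let $\chi\in D(A^2)$ and $f\in D(B^2)$. By (8) and Lemmas B.1 and D.2,
$$|Q_t(\chi,f)|\lesssim\lambda^2\sqrt{hT}\,\|A^{1/4}\chi\|\,\|B^{1/2}f\|^{1/2}\|Bf\|^{1/2}.\tag{11}$$
Differentiating the integrand of $Q_t$ in $s$ gives
$$Q_t(A\chi,f)-Q_t(\chi,Bf)=-i\,\langle Ve^{-isK}\chi,m(hK)Ve^{-isH}f\rangle\Big|_{s=0}^{s=t}.$$
By (8) and the same two lemmas,
$$|Q_t(A\chi,f)-Q_t(\chi,Bf)|\lesssim\lambda^2\sqrt h\,[\chi]\,c^{-1/4}\|Bf\|.\tag{12}$$

Now let $\chi\in L^2$ and $g=B\psi$. Put $\chi_\sigma=e^{-\sigma A}\chi$, $\psi_\sigma=e^{-\sigma B}\psi$ and $g_\sigma=e^{-\sigma B}g$. The function $\sigma\mapsto Q_t(\chi_\sigma,\psi_\sigma)$ is continuous on $[0,\infty)$ and continuously differentiable for $\sigma>0$. It tends to zero because $A,B\ge c/2$. Hence
$$Q_t(\chi,\psi)=\int_0^\infty\Big(2Q_t(\chi_\sigma,g_\sigma)+\big(Q_t(A\chi_\sigma,\psi_\sigma)-Q_t(\chi_\sigma,B\psi_\sigma)\big)\Big)d\sigma.$$

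By (11), the first term contributes at most a constant times
$$\lambda^2\sqrt{hT}\int_0^\infty\|(\sigma A)^{1/4}\chi_\sigma\|\,\|(\sigma B)^{1/2}g_\sigma\|^{1/2}\,\|\sigma Bg_\sigma\|^{1/2}\,\frac{d\sigma}\sigma.$$
For $p>0$, the spectral theorem gives $\int_0^\infty\|(\sigma A)^p\chi_\sigma\|^2\,d\sigma/\sigma=C_p\|\chi\|^2$, and likewise for $B$. Hölder's inequality with exponents $2,4,4$ therefore bounds the integral by $O(\|\chi\|\|g\|)$.

For the second term, use (12) and $[\chi_\sigma]\lesssim\sigma^{-3/4}e^{-c\sigma}\|\chi\|$. Its contribution is $O(\lambda^2\sqrt h\,c^{-1/2}\|\chi\|\|g\|)$. Since $c^{-1}\le T$, this proves (10).

To pass to $\phi$, write
$$\phi(s)=e^{i(T-s)K}\phi(T)+i\int_s^Te^{i(t-s)K}V\phi(t)\,dt.$$
By Fubini's theorem, which (2) justifies, the integral in the lemma equals
$$Q_T(e^{iTK}\phi(T),\psi)-i\int_0^TQ_t(e^{itK}V\phi(t),\psi)\,dt.$$
By (10) and Lemma A.1, its modulus is $O(\lambda^2\sqrt{hT}\,\|B\psi\|(1+\kappa\sqrt T))$. Finally, $\|B\psi\|\lesssim c\|\psi\|_*$, $\ 1+\kappa\sqrt T\lesssim\Theta$, and $c\sqrt{hT}=\Theta n^{-1/2}$. ∎

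### B.3 End-to-end analysis

**Theorem B.3 (Convergence for $H^2$ states).** *Let $\psi\in H^2$ be a unit vector, and let*
$$\eta=\lambda^2T\,\Theta^{5/2}\,\|\psi\|_*\,n^{-3/2}.$$
*Then Algorithm 1 satisfies*
$$\mathbb E\|S\psi-\psi(T)\|^2\lesssim\eta,\qquad\Big\|\,\mathbb E\,|S\psi\rangle\langle S\psi|-|\psi(T)\rangle\langle\psi(T)|\,\Big\|_1\lesssim\eta.$$

*Proof.* By Lemma D.3 and (7), it suffices to show that $|\mathbb E_u\sum_{j=0}^nD_j(\bar\psi_j)|\lesssim\eta$ for every test solution $\phi$. We reduce this sum to the integral in Lemma B.2 in four steps.

Write $\eta_0=\lambda^2Tn^{-3/2}$. We use $\lambda^2T\le\Theta$, $\|\psi\|_*\ge1$ and Lemma A.1 throughout. By Lemma D.2, for all $t$,
$$\|V\psi(t)\|\lesssim\lambda\sqrt c\,\|\psi\|_*,\qquad[\psi(t)]\lesssim c^{3/4}\|\psi\|_*.\tag{13}$$

**Step 1: replace $\bar\psi_j$ by $\psi(t_j)$.** Lemma A.2, (2) and (6) give
$$|D_j(\bar\psi_j-\psi(t_j))|\lesssim h\,\|V\phi\|_{I_j}\cdot\lambda h\kappa^2.$$
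By Cauchy–Schwarz, the total error is $O(\lambda\kappa^3h^2\sqrt n)=O(\Theta^{5/2}\eta_0)$. We are left with (5), where $f(\tau)$ is $f_j(\tau)=e^{-i(\tau-t_j)K}\psi(t_j)$.

**Step 2: replace $\vartheta(h_jV)$ by $-h_jV/2$.** We have
$$|\vartheta(x)+x/2|\le\min(x^2,|x|)\le2\Phi(|x|),\qquad\Phi(x)=\frac{x^2}{1+x}.$$
The function $\Phi$ is convex and increasing on $[0,\infty)$ and vanishes at $0$. Therefore
$$\Phi(h_j|V|)\le\sum_a\frac{|q_a|}\lambda\,\Phi\Big(\frac{\lambda h}{|r_a|}\Big).$$
The function $\Phi(1/|y|)$ lies in $L^2(\mathbb R^3)$, so by scaling $\Phi(\lambda h/|y|)$ has norm $O((\lambda h)^{3/2})$. Lemma D.1(iii) now gives
$$\|(\vartheta(h_jV)+h_jV/2)f_j(\tau)\|\lesssim(\lambda h)^{3/2}[\psi(t_j)].$$
By (13), the total error is $O(\kappa\sqrt T(\lambda h)^{3/2}c^{3/4}\|\psi\|_*)=O(\Theta^{3/2}\|\psi\|_*\eta_0)$.

**Step 3: replace $\tilde\phi$ by $\phi$ and $f_j$ by $\psi$.** As in (4), Duhamel's formula and (3) give $\|V(f_j-\psi)\|_{I_j}\lesssim\lambda\sqrt h\,\|V\psi\|_{I_j}$. Together with (4), this shows that the total error is $O(h\cdot\lambda\sqrt h\cdot\kappa^2)=O(\Theta^{3/2}\eta_0)$.

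The sum has now become $\int_0^T\langle V\phi(s),G_u(s)\rangle\,ds$, where for $s\in I_j$,
$$G_u(s)=\int_0^{s-t_j}e^{-ivK}V\psi(s-v)\,dv-\frac{h_j}2V\psi(s).$$

**Step 4: average over $u$.** For $s\in[h,T-h]$, the cell containing $s$ has length $h$, and $s-t_j$ is uniform on $[0,h]$. Thus
$$\mathbb E_uG_u(s)=\int_0^h\Big(1-\frac vh\Big)\big(e^{-ivK}V\psi(s-v)-V\psi(s)\big)\,dv.$$
Replacing $\psi(s-v)$ by $\psi(s)$ turns this into $h\,m(hK)V\psi(s)$.

To bound the change, apply Lemma A.1 to $(e^{ivH}-1)\psi$. This vector has norm at most $\min(2,h\|H\psi\|)\lesssim\sqrt{hc}\,\|\psi\|_*$. The resulting error is $O(\kappa^2h\sqrt{hc}\,\|\psi\|_*)=O(\Theta^{3/2}\|\psi\|_*\eta_0)$.

The remaining times $s\in[0,T]$ have measure at most $2h$. By (13), both $G_u(s)$ and $h\,m(hK)V\psi(s)$ have norm $O(h\lambda\sqrt c\,\|\psi\|_*)$ there. Exchanging them costs $O(\kappa h^{3/2}\lambda\sqrt c\,\|\psi\|_*)=O(\Theta\|\psi\|_*\eta_0)$.

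Altogether,
$$\mathbb E_u\sum_jD_j(\bar\psi_j)=h\int_0^T\langle V\phi(s),m(hK)V\psi(s)\rangle\,ds+O(\eta).$$
By Lemma B.2, the first term is $O(\Theta^2\|\psi\|_*\eta_0)=O(\eta)$. ∎

## C Lower bounds

In this appendix $N=1$ and $V=-Z/|x|$ with $Z>0$. Let $p=-i\nabla$ and
$$V_0(t)=e^{itK}|x|^{-1}e^{-itK}=|x+2tp|^{-1}.$$
For a formula (1), let $s_j=a_0+\dots+a_{j-1}$. Then
$$e^{iTK}S=G_n\cdots G_1,\qquad G_j=\exp\big(iZb_jV_0(s_j)\big).$$

### C.1 Deterministic formulas do not converge uniformly

**Theorem C.1.** *For all $Z,T>0$, every deterministic product formula has diamond-norm error $2$.*

*Proof.* For $t\ne0$ we have $x+2tp=e^{-i|x|^2/4t}(2tp)e^{i|x|^2/4t}$. Hardy's inequality in momentum space gives
$$\|V_0(t)g\|\le\||x|g\|/|t|.\tag{14}$$

Since $\sum_jb_j\ne0$, there is a time $s$ with $b:=\sum_{j:s_j=s}b_j\ne0$. Fix a smooth unit vector $g$ supported in the unit ball. Let $g_\rho(x)=\rho^{-3/2}g(x/\rho)$, take the input $\psi_\rho=e^{isK}g_\rho$, and let $\rho\to0$.

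Consider a unit vector $e^{isK}f$ with $f$ supported in $|x|\le\rho$. If $s_j=s$, then $G_j$ multiplies $f$ by $e^{iZb_j/|x|}$, which preserves its support. If $s_j\ne s$, then by (14) it moves the vector by at most $Z|b_j|\rho/|s_j-s|$. Hence
$$e^{iTK}S\psi_\rho=e^{isK}e^{iZb/|x|}g_\rho+o(1).$$

For the exact evolution, Duhamel's formula, Hardy's inequality and (14) give
$$\|e^{iTK}e^{-iTH}\psi_\rho-\psi_\rho\|\le Z\int_0^T\min\Big(\frac{2\|\nabla g\|}\rho,\frac\rho{|t-s|}\Big)dt=o(1).$$

The overlap of the two outputs is therefore $\int|g(x)|^2e^{iZb/(\rho|x|)}dx+o(1)$. This tends to zero by the Riemann–Lebesgue lemma in the variable $1/|x|$. So the trace-norm error tends to $2$. ∎

### C.2 The exponents $3/4$ and $3/2$ are optimal

Take $T=1$ and $\psi=\pi^{-3/4}e^{-|x|^2/2}$. For $Z\le1$, Theorem B.3 bounds both the mean squared error and the trace-norm error by $O(Z^2n^{-3/2})$. The next theorem matches this.

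**Theorem C.2.** *Consider any random product formula with $n$ kicks whose coefficient distribution does not depend on $Z$. Then*
$$\liminf_{Z\to0}\ Z^{-2}\,\mathbb E\big(1-|\langle\psi(1),S\psi\rangle|^2\big)\gtrsim n^{-3/2}.$$
*The same lower bound holds for the mean squared error and the trace-norm error.*

*Proof.* The last sentence follows from the first, because both errors are at least the expected infidelity. By Fatou's lemma, it suffices to treat fixed coefficients.

**Linearization.** We have
$$G_n\cdots G_1\psi-\psi=\sum_jG_n\cdots G_{j+1}(G_j-1)\psi.$$
As $Z\to0$, each $G_j$ tends strongly to the identity, and $\psi$ lies in the domain of each $V_0(s_j)$. So $Z^{-1}(e^{iK}S\psi-\psi)\to i\sum_jb_jV_0(s_j)\psi$.

Similarly, $\psi(1)-e^{-iK}\psi=-i\int_0^1e^{-i(1-t)H}Ve^{-itK}\psi\,dt$, and $e^{-itH}\to e^{-itK}$ strongly. Therefore
$$Z^{-1}e^{iK}(S\psi-\psi(1))\to i\xi,\qquad\xi=\sum_jb_jV_0(s_j)\psi-\int_0^1V_0(t)\psi\,dt.$$
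The infidelity is the squared norm of the part of $S\psi-\psi(1)$ orthogonal to $\psi(1)$. After division by $Z^2$ it tends to $\|\xi^\perp\|^2$, where $\xi^\perp$ is the part of $\xi$ orthogonal to $\psi$.

**Oscillator expansion.** Let $M=(p^2+x^2-3)/2$ and $\theta(t)=\arctan2t$. Since $e^{i\theta M}xe^{-i\theta M}=x\cos\theta+p\sin\theta$,
$$V_0(t)=\cos\theta(t)\;e^{i\theta(t)M}|x|^{-1}e^{-i\theta(t)M}.$$
The normalized radial eigenfunctions of $M$ are $e_k\propto L_k^{(1/2)}(|x|^2)e^{-|x|^2/2}$. They have eigenvalues $2k$, and $e_0=\psi$.

The Laguerre polynomials satisfy $\int_0^\infty (L_k^{(1/2)})^2s^{1/2}e^{-s}ds=\Gamma(k+\frac32)/k!$. Their generating function gives $\sum_kz^k\int_0^\infty L_k^{(1/2)}e^{-s}ds=(1-z)^{-1/2}$. Hence, for $k\ge1$,
$$\gamma_k:=\langle e_k,|x|^{-1}e_0\rangle=\frac{\Gamma(k+\frac12)}{\sqrt\pi\,k!}\Big(\frac{k!}{\Gamma(\frac32)\Gamma(k+\frac32)}\Big)^{1/2}\asymp k^{-3/4}.$$

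Substituting $\zeta=2\theta(t)$ gives $\langle e_k,\xi\rangle=\gamma_k\nu_k$, where $\nu_k=\int e^{ik\zeta}d\nu$ and $\nu$ is the signed measure on $(-\pi,\pi)$ given by
$$\nu=\sum_jb_j\cos\theta(s_j)\,\delta_{2\theta(s_j)}-\frac{\mathbf 1_{[0,\,2\arctan2]}(\zeta)}{4\cos(\zeta/2)}\,d\zeta.$$
Since $\nu$ is real, $|\nu_{-k}|=|\nu_k|$. Thus
$$\|\xi^\perp\|^2\gtrsim\sum_{k\ne0}|k|^{-3/2}|\nu_k|^2.$$

**A function that the nodes miss.** We use the classical bump argument for quadrature (see [Nov88]). Split each of $[0,2]$ and $[-2,0]$ into $2n$ equal intervals. On each side, choose $n$ intervals whose interiors contain no atom of $\nu$. Let $g$ be a tent of height $1$ on each chosen interval on the right, a tent of height $-1$ on each chosen interval on the left, and zero elsewhere.

Then $\int g\,d\zeta=0$. Also $|\int g\,d\nu|\ge1/8$, because $2\arctan2>2$. We have $\|g\|_2\lesssim1$ and $\|g'\|_2\lesssim n$. So the Fourier series of $g$ converges absolutely, and Hölder's inequality gives $\sum_k|k|^{3/2}|\hat g_k|^2\lesssim n^{3/2}$. By Cauchy–Schwarz,
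$$\frac18\le\sum_{k\ne0}|\hat g_k||\nu_k|\lesssim n^{3/4}\|\xi^\perp\|.\qquad∎$$

## D Helper lemmas

For each term of $V$, a rigid change of coordinates gives $(y,z)\in\mathbb R^3\times\mathbb R^{3N-3}$ such that $K=-\Delta_y-\Delta_z$ and $|r_a|$ equals $|y|$ or $\sqrt2|y|$. Summing part (ii) below over the terms of $V$ gives (2).

**Lemma D.1.** *In these coordinates, for $W\in L^2(\mathbb R^3)$:*

- *(i)* $\||y|^{-1}f\|\le2\|K^{1/2}f\|$;
- *(ii)* $\||y|^{-1}e^{-itK}f\|_{\mathbb R}\le C_0\|f\|$;
- *(iii)* $\|W(y)f\|\lesssim\|W\|_2\,[f]$;
- *(iv)* $\|W(y)e^{-itK}f\|_{\mathbb R}\lesssim\|W\|_2\,\|K^{1/4}f\|$.

*Proof.* The unitary $e^{it\Delta_z}$ commutes with functions of $y$, and the symbol of $-\Delta_y$ is at most that of $K$. So it suffices to prove the squared inequalities on $\mathbb R^3$ and integrate over $z$, using Cauchy–Schwarz for (iii).

On $\mathbb R^3$, (i) is Hardy's inequality. Part (ii) is the smoothing estimate of [KY89, Sim92], which states that $\int_{\mathbb R}\||y|^{-1}e^{it\Delta}f\|^2dt\le C_0^2\|f\|^2$ for all $f\in L^2(\mathbb R^3)$.

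For (iii), split the Fourier integral at radius $R$. This gives $\|f\|_\infty\lesssim R^{1/2}\|\nabla f\|+R^{-1/2}\|\Delta f\|$. Now optimize over $R$.

For (iv), take $f$ to be a Schwartz function and write
$$e^{it\Delta}f(y)=(2\pi)^{-3/2}\int_0^\infty e^{-itk^2}k^2\int_{S^2}e^{ik\sigma\cdot y}\hat f(k\sigma)\,d\sigma\,dk.$$
Plancherel's theorem in the variable $k^2$ gives, for every $y$,
$$\int_{\mathbb R}|e^{it\Delta}f(y)|^2dt\lesssim\int_0^\infty k^3\int_{S^2}|\hat f(k\sigma)|^2d\sigma\,dk=\|(-\Delta)^{1/4}f\|^2.$$
Integrate against $|W(y)|^2$ and extend by density. ∎

**Lemma D.2.** *Let $B=H+c$. Then $B\ge c/2$. For $f\in H^2$ and all $t$, we have $\|Bf\|\le\frac32c\|f\|_*$ and*
$$\|Ve^{-itH}f\|\lesssim\lambda c^{-1/2}\|Bf\|,\qquad[e^{-itH}f]\lesssim\|B^{1/2}f\|^{1/2}\|Bf\|^{1/2}\lesssim c^{-1/4}\|Bf\|.$$

*Proof.* Lemma D.1(i) gives
$$\|Vf\|\le\lambda c^{-1/2}\|(K+c)f\|,\qquad|\langle f,Vf\rangle|\le\lambda c^{-1/2}\langle f,(K+c)f\rangle.$$
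Since $c\ge4\lambda^2$, it follows that $B\ge(K+c)/2$ and
$$\tfrac12\|(K+c)f\|\le\|Bf\|\le\tfrac32\|(K+c)f\|.$$
These imply all the claims at $t=0$. The general case follows because $e^{-itH}$ is unitary and commutes with $B$. ∎

**Lemma D.3 (Mixing, cf. [Cam17, Has17, CHKT21]).** *Let $S$ be a random unitary, $U$ a fixed unitary, and $\psi$ a unit vector. Put $b=\|(\mathbb E\,S-U)\psi\|$. Then $\mathbb E\|S\psi-U\psi\|^2\le2b$, and the trace-norm error on input $\psi$ is at most $4b$. The diamond-norm error is at most $4\|\mathbb E\,S-U\|$.*

*Proof.* Let $\delta=S\psi-U\psi$. Both vectors have norm one, so $\|\delta\|^2=-2\operatorname{Re}\langle U\psi,\delta\rangle$. Taking expectations gives $\mathbb E\|\delta\|^2\le2b$.

The difference of the density matrices is
$$|\mathbb E\delta\rangle\langle U\psi|+|U\psi\rangle\langle\mathbb E\delta|+\mathbb E\,|\delta\rangle\langle\delta|,$$
which has trace norm at most $4b$. For the diamond norm, apply this to $S\otimes I$ and $U\otimes I$, and use convexity to pass from pure inputs to mixed ones. ∎
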